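# ON THE SHARPNESS OF THE FRACTIONAL CHROMATIC NUMBER IN LARGE DEVIATION BOUNDS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Janson's version of Hoeffding's inequality for bounded variables with a dependency graph $\Gamma$ loses the factor $\chi^*(\Gamma)$ in the exponent. We show that this factor is optimal for disjoint unions of copies of $\Gamma$ if and only if it equals the clique number $\omega(\Gamma)$. For summands in $[0,1]$ and $\chi^*\ge\omega+1/2$, it can be lowered by $e^{-CL}$, where $L$ is the largest size of a ball of radius two. For every integer $r\ge4$, we construct fair coins with $K_4$-free dependency graphs and $\chi^*=r$ for which it cannot be lowered by more than $e^{-c_rL}$.

## 1. Introduction

Consider a sum
$$X=\sum_{v\in V}Y_v,\qquad a_v\le Y_v\le b_v,$$
whose terms have a dependency graph $\Gamma$. Janson [8, Theorem 2.1], extending Hoeffding [7], proved that
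$$\mathbb P(X\ge \mathbb EX+t)\le\exp\Bigl(-\frac{2t^2}{h\sum_v(b_v-a_v)^2}\Bigr),\qquad t>0,\tag{1.1}$$
holds with $h=\chi^*(\Gamma)$, the fractional chromatic number. We ask when, and by how much, this constant can be lowered.

The obvious obstruction is a clique, on which all summands may equal one fair coin. Suppose that the summands are functions of independent variables, and that summands sharing a variable are adjacent. Then cliques are the only obstruction: Finner's inequality [5] gives (1.1) with the clique number $\omega(\Gamma)$; see also [6].

General families need not have this form, as Pelekis, Ramon and Wang [11] showed on the 5-cycle. They also reproved (1.1) by Hölder's inequality and removed the factor $4/5$ from [8, Theorem 2.3], but retained $\chi^*$. Bounds based on forests, which are better for some graphs and ranges, are given in [12] and the survey [13]. We know of no earlier determination of the graphs for which $\chi^*$ is optimal.

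We show that $\chi^*$ is optimal only when a clique of that size exists. In particular, it is never optimal when it is not an integer. The possible gain can nevertheless be extremely small. Our main construction gives $N$ fair coins with a $K_4$-free dependency graph whose sum has, up to an error $e^{-cN}$, the law produced by disjoint cliques of size $r$. A matching inequality shows that an exponentially small error is unavoidable.

Section 2 states the results and Section 3 proves them. Examples follow in Section 4, and Section 5 treats triangle-free graphs and what remains open.

## 2. Results

**Definitions.** Let $\Gamma$ be a finite graph with vertex set $V$, and let $N:=|V|\ge1$. For $S\subseteq V$, write $Y_S:=(Y_v)_{v\in S}$.

- $B(v)$ and $B_2(v)$ are the closed balls of radius 1 and 2 around $v$, and $B(S):=\bigcup_{v\in S}B(v)$.
- $L=L(\Gamma):=\max_v|B_2(v)|$. If $\Delta$ is the maximum degree, then $\chi^*(\Gamma)\le\Delta+1\le L\le\min(N,\Delta^2+1)$.
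- As in [8], $\Gamma$ is a *dependency graph* if each $Y_v$ is independent of $Y_{V\setminus B(v)}$.
- It is a *strong* dependency graph if $Y_A$ and $Y_{A'}$ are independent whenever $A,A'$ are disjoint and joined by no edge; cf. [8, Remark 5.3].
- $h(\Gamma)$ is the least $h$ such that (1.1) holds for all bounded families having a disjoint union of copies of $\Gamma$ as a dependency graph.

We allow copies because a tail bound for a fixed number of summands has slack even in the independent case.

**Theorem 2.1.** *For every graph, $\omega(\Gamma)\le h(\Gamma)\le\chi^*(\Gamma)$, and*
$$h(\Gamma)=\chi^*(\Gamma)\iff\omega(\Gamma)=\chi^*(\Gamma).$$
*The same holds if $h(\Gamma)$ is defined using strong dependency graphs.*

**Corollary 2.2.** *A graph is perfect if and only if $h=\chi^*$ for all its induced subgraphs.*

For summands with a common range, the gain can be bounded independently of the number of summands. The next theorem improves the dependency graph form of [8, Corollary 2.2].

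**Theorem 2.3.** *There is an absolute constant $C$ with the following property. Suppose that $0\le Y_v\le1$ and that $\Gamma$ is a dependency graph with $\chi^*(\Gamma)>\omega(\Gamma)$. Put*
$$g:=\min\bigl(\chi^*(\Gamma)-\omega(\Gamma),\tfrac12\bigr),\qquad\delta:=(ge^{-L})^C.$$
*Then, for $t>0$,*
$$\mathbb P(X\ge\mathbb EX+t)\le\exp\Bigl(-\frac{2t^2}{(\chi^*(\Gamma)-\delta)N}\Bigr),\tag{2.1}$$
*and likewise for the lower tail.*

The exponential dependence on $L$ is necessary.

**Theorem 2.4.** *For every integer $r\ge4$ there are an integer $n_0$ and $c>0$ such that the following holds for all large even $m$. There is a graph $\Gamma$ on $N=n_0m$ vertices, partitioned into independent sets $V_1,\dots,V_r$ of equal size, with*
$$\omega(\Gamma)=3,\qquad\chi^*(\Gamma)=r.$$
*Moreover, there are variables $Y_v\sim\mathrm{Be}(1/2)$ with strong dependency graph $\Gamma$ such that*
$$\mathbb P\Bigl(\sum_{v\in V_1}Y_v=\dots=\sum_{v\in V_r}Y_v\Bigr)\ge1-e^{-cN}.\tag{2.2}$$

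Let $\delta(r,\ell)$ be the largest $\delta$ such that (2.1) holds for all indicator families having a dependency graph with $\chi^*=r$, $\omega<r$ and $L\le\ell$.

**Corollary 2.5.** *For every fixed integer $r\ge4$,*
$$\delta(r,\ell)=e^{-\Theta(\ell)}\qquad\text{as }\ell\to\infty.$$
*This remains true if only fair coins and $K_4$-free strong dependency graphs are allowed.*

## 3. Proofs

A *sign family* has values in $\{\pm1\}$. We use three consequences of the definitions, the last two only for sign families.

- **(P1)** Replacing each $Y_v$ by a function of $Y_v$ and its own independent randomness preserves a dependency graph, strong or not.
- **(P2)** Conditionally on $Y_R$, the variables outside $B(R)$ keep their marginal laws, and the induced graph is a dependency graph for them.
- **(P3)** If $I$ is an independent set, the conditional law of $Y_S$ given $Y_I$ depends only on $Y_{I\cap B(S)}$.

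For (P2), note that if $v\notin B(R)$, then $R$ consists of non-neighbours of $v$. For (P3), each $Y_w$ with $w\in I\setminus B(S)$ is independent of $(Y_S,Y_{I\setminus\{w\}})$, so these variables can be removed from the conditioning one at a time.

For a sign family, put $\bar Y_v:=Y_v-\mathbb EY_v$ and
$$\Lambda(\mathbf t):=\ln\mathbb E\exp\Bigl(\sum_vt_v\bar Y_v\Bigr).$$
Let $\tilde h(\Gamma)$ be the supremum of $2\Lambda(\mathbf t)/|\mathbf t|^2$ over nonzero $\mathbf t\ge0$ and sign families with dependency graph $\Gamma$.

**Lemma 3.1.** (i) *$h(\Gamma)\le\tilde h(\Gamma)$.*

(ii) *If (1.1) holds for any number of independent copies of a given family, then $h\ge4\operatorname{Var}X/\sum_v(b_v-a_v)^2$.*

*Proof.* (i) Round each summand randomly to an endpoint of its interval, preserving its conditional mean. By (P1) and Jensen's inequality, this preserves the graph and does not decrease the moment generating function. By (P2), we can integrate out the copies of $\Gamma$ one at a time. This gives
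$$\mathbb Ee^{u(X-\mathbb EX)}\le\exp\Bigl(\tfrac18\tilde h u^2\sum_v(b_v-a_v)^2\Bigr),\qquad u\ge0.$$
Now apply Markov's inequality and optimize over $u$.

(ii) For $k$ copies, take $t=z\sqrt{k\operatorname{Var}X}$. Apply the central limit theorem and then let $z\to\infty$. $\square$

Write $\kappa:=\chi^*(\Gamma)$. An optimal exact fractional cover [8, Lemma 3.2] gives a random independent set $I$ with $\mathbb P(v\in I)=1/\kappa$ for every $v$. We write $\mathbb E_I$ for averaging over this set.

**Lemma 3.2.** *If $W_v$ are centred bounded variables with dependency graph $\Gamma$, then*
$$\mathbb E_I\,\mathbb E\Bigl(\sum_{v\in V}W_v-\kappa\sum_{v\in I}W_v\Bigr)^2=\kappa\sum_v\operatorname{Var}W_v-\operatorname{Var}\sum_vW_v.\tag{3.1}$$
*For a sign family with dependency graph $\Gamma$ and $\mathbf t\ge0$,*
$$\Lambda(\mathbf t)\le\frac\kappa2\sum_vt_v^2\Bigl(1-\tfrac14\tanh^2(t_v/8)\Bigr).\tag{3.2}$$

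*Proof.* For (3.1), expand the square. For (3.2), let $\psi_v(s):=\ln\mathbb Ee^{s\bar Y_v}$. Hölder's inequality gives, as in [11],
$$\Lambda(\mathbf t)\le\mathbb E_I\sum_{v\in I}\psi_v(\kappa t_v)=\kappa^{-1}\sum_v\psi_v(\kappa t_v).$$
Unless $Y_v$ is constant, $\psi_v''(x)=1-\tanh^2(x+a)$ for some $a$. We have $|x+a|\ge s/8$ on at least half of $[0,s/2]$. Hence
$$\psi_v(s)=\int_0^s(s-x)\psi_v''(x)\,dx\le\frac{s^2}2-\frac{s^2}8\tanh^2(s/8).$$
This bound also holds for constant $Y_v$, and (3.2) follows since $\kappa\ge1$. $\square$

*Proof of Theorem 2.1.* Put one fair coin on all vertices of a largest clique, and constants elsewhere. This family has $\Gamma$ as a strong dependency graph, and Lemma 3.1(ii) gives $h\ge\omega$. Also $h\le\tilde h\le\kappa$. It remains to show that $\tilde h=\kappa$ forces a clique of size $\kappa$.

Take sign families and vectors $\mathbf t$ with $2\Lambda(\mathbf t)/|\mathbf t|^2\to\kappa$. Since $\Gamma$ is fixed, (3.2) forces $\mathbf t\to0$, and
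$$2\Lambda(\mathbf t)=\operatorname{Var}\sum_vt_vY_v+O(|\mathbf t|^3)$$
uniformly. The laws of sign families with dependency graph $\Gamma$ form a compact set. Passing to a limit, we obtain such a family and a unit vector $(c_v)\ge0$ with $\operatorname{Var}\sum_vc_vY_v=\kappa$.

Let $V_+:=\{v:c_v>0\}$ and $c(S):=\sum_{v\in S}c_v$. Below, $I$ and $J$ range over the possible values of the random independent set. By (3.1), the signs in $V_+$ are fair, and
$$\sum_{v\in V}c_vY_v=\kappa\sum_{v\in I}c_vY_v\qquad\text{a.s., for every }I.$$
The essential supremum of the right side is $\kappa c(I)$, which therefore does not depend on $I$. Averaging gives $\kappa c(I)=c(V)$. Thus $D:=\{v\in V_+:Y_v=-1\}$ satisfies
$$c(D)=\kappa\,c(D\cap I)\qquad\text{a.s., for every }I.\tag{3.3}$$

Choose $v\in V_+$ with $c_v$ minimal, and $I\ni v$. Some possible value $D_0$ of $D$ has $D_0\cap I=\{v\}$. By (3.3), $c(D_0\cap J)=c_v$ for every $J$. If $u\in D_0$ and $J\ni u$, minimality gives $c_u=c_v$ and $D_0\cap J=\{u\}$. Consequently $|D_0|=\kappa$.

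Suppose that $u,u'\in D_0$ are distinct and non-adjacent, and take $J\ni u$. The sign $Y_u$ is fair and independent of the signs outside $B(u)$. Hence some possible value $D_1$ omits $u$ and agrees with $D_0$ outside $B(u)$. Then $D_1\cap J=\emptyset$ but $u'\in D_1$, contrary to (3.3). So $D_0$ is a clique. $\square$

*Proof of Corollary 2.2.* In a perfect graph, $\omega=\chi^*=\chi$ for all induced subgraphs. Conversely, $\chi^*=\omega$ implies $\alpha\omega\ge N$, where $\alpha$ is the independence number. By Lovász [9], a graph whose induced subgraphs all satisfy this inequality is perfect. $\square$

The argument above conditions on an event of probability about $2^{-|I|}$. To obtain a gain independent of $N$, we localize it.

**Lemma 3.3.** *Suppose that $\kappa>\omega(\Gamma)$, and put*
$$\gamma_0:=\frac{g^2}{64L^68^L},\qquad\gamma_1:=\Bigl(\frac{\gamma_0}{6L}\Bigr)^4.$$
*Every sign family with dependency graph $\Gamma$ has $\operatorname{Var}X\le(\kappa-\gamma_1)N$.*

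*Proof.* Write $\operatorname{Var}X=(\kappa-\gamma)N$. We first show that $\gamma\ge\gamma_0$ when all signs are fair.

For $y\in\{\pm1\}^I$, let
$$F_I(y):=\mathbb E(X\mid Y_I=y)-\kappa\sum_{v\in I}y_v.$$
By (P3), every monomial of this multilinear polynomial is supported in some $I\cap B(u)$. So it has degree at most $L$ and at most $N2^L$ monomials. Let $\|F_I\|$ be the sum of the absolute values of its coefficients. Parseval's identity, the Cauchy–Schwarz inequality and (3.1) give
$$\mathbb E_I\|F_I\|\le\varepsilon N,\qquad\varepsilon:=(2^L\gamma)^{1/2}.$$
Put $q_I(u):=\mathbb P(Y_u=-1\mid Y_I=\mathbf 1)$. Since $F_I(\mathbf 1)=N-2\sum_uq_I(u)-\kappa|I|$,
$$\sum_u\mathbb E_Iq_I(u)\le\varepsilon N/2.\tag{3.4}$$

Now choose $v\in V$ uniformly, and choose $I$ conditioned on $v\in I$. Then sample $Y$ conditioned on $Y_I=y^v$, where $y^v$ is $-1$ at $v$ and $1$ elsewhere. Write $\mathbb E^*$ for expectation in this experiment. Averaging over $(I,v)$ is the operation $(\kappa/N)\mathbb E_I\sum_{v\in I}$. Let
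$$D:=\{u\in B(v):Y_u=-1\},$$
and note that $v\in D$. By (P3),
$$\mathbb E^*(|D|\mid I,v)=\kappa+\sum_{u\in B(v)}q_I(u)+\tfrac12\bigl(F_I(\mathbf 1)-F_I(y^v)\bigr).$$
The last term, summed over $v\in I$, is at most $L\|F_I\|$. Using (3.4) and $\kappa\le L$, we get
$$\mathbb E^*|D|\le\kappa+2L^2\varepsilon.\tag{3.5}$$

We next show that $D$ usually has large minimum degree. Let $J$ be a fresh copy of the random independent set. For $y\in\{\pm1\}^V$, define
$$p_u(y):=\mathbb P_J\bigl(y_u=-1\text{ and }y_w=1\text{ for all }w\in J\cap B(u)\bigr).$$
Under the original law, $\mathbb Ep_u(Y)\le\mathbb E_Jq_J(u)$. By (P3), the conditional mean of $p_u(Y)$ given $Y_I$ depends only on the independent fair signs in $I\cap B_2(u)$. It is therefore at most $2^L\,\mathbb E_Jq_J(u)$. Also, for $w\notin B(v)$, we have $\mathbb P(Y_w=-1\mid Y_I=y^v)=q_I(w)$. Hence
$$\beta:=\sum_{u\in B(v)}p_u(Y)+\bigl|\{w\in B_2(v)\setminus B(v):Y_w=-1\}\bigr|$$
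satisfies
$$\mathbb E^*\beta\le\tfrac12L2^L\varepsilon+\tfrac12\kappa L\varepsilon\le L2^L\varepsilon.$$

For every $u\in D$,
$$|D\cap B(u)|\ge\kappa\,\mathbb P_J\bigl(D\cap B(u)\cap J\ne\emptyset\bigr)\ge\kappa(1-\beta).\tag{3.6}$$
Indeed, the second inequality is trivial if $\beta\ge1$. Otherwise all negative signs in $B(u)$ lie in $D$, and the probability equals $1-p_u(Y)$.

Suppose that $\kappa\beta<g$. Then (3.6) gives $|D|>\kappa-g\ge\omega$, so $D$ is not a clique. Apply (3.6) to a vertex having a non-neighbour in $D$. This gives $|D|>\kappa+1-g\ge\kappa+\frac12$. By Markov's inequality,
$$\mathbb E^*|D|\ge(\kappa+\tfrac12)\bigl(1-\kappa\,\mathbb E^*\beta/g\bigr)\ge\kappa+\tfrac12-2L^32^L\varepsilon/g.$$
Comparison with (3.5) yields $\varepsilon\ge g/(8L^32^L)$, that is, $\gamma\ge\gamma_0$.

For general signs we may assume $\gamma\le1$. Let $\mu_v:=\mathbb EY_v$. By (3.1), $\sum_v\mu_v^2\le\gamma N$. Use (P1) to turn $Y_v$ into a fair sign $Y_v'$, changing it with probability $|\mu_v|/2$. Applying (3.1) to the centred differences gives
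$$\operatorname{Var}\sum_v(Y_v-Y_v')\le2\kappa\sum_v|\mu_v|\le2\kappa N\sqrt\gamma.$$
Thus $\sqrt{\kappa-\gamma}\le\sqrt{\kappa-\gamma_0}+\sqrt{2\kappa}\,\gamma^{1/4}$. Squaring gives $\gamma_0\le6L\gamma^{1/4}$. $\square$

*Proof of Theorem 2.3.* By the rounding in Lemma 3.1, it suffices to show that
$$\lambda(t):=\Lambda(t,\dots,t)\le(\kappa-\delta)Nt^2/2$$
for sign families and all $t\ge0$.

First let $t\le1/(2L)$. Let $Q$ be the law of $Y$ tilted by $e^{tX}$, and put $T_v:=\sum_{u\in B(v)}\bar Y_u$. As is usual in Stein's method, we remove a neighbourhood: independence gives $\mathbb E_Q(\bar Y_ve^{-tT_v})=0$. Since $|T_v|\le2L$,
$$\lambda'(t)=\sum_v\mathbb E_Q\bar Y_v\le t\,\mathbb E_Q\sum_v\bar Y_vT_v+8L^2t^2N.\tag{3.7}$$

Give a pair $(y,R)$, where $R\subseteq V$, probability proportional to
$$\mathbb P(Y=y)\,(e^{2t}-1)^{|R|}\,\mathbf 1\{y_R=\mathbf 1\}.$$
The first marginal is $Q$. Given $y$, each vertex belongs to $R$ with probability at most $1-e^{-2t}\le2t$. Given $R$, the signs have their original law conditioned on $Y_R=\mathbf 1$.

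Let $U:=V\setminus B(R)$. By (P2), the terms $\bar Y_u\bar Y_v$ of $\sum_v\bar Y_vT_v$ with $u,v\in U$ have total conditional mean $\operatorname{Var}(\sum_{v\in U}Y_v\mid R)$. This is at most $(\kappa-\gamma_1)N$, by Lemma 3.3 with constant signs outside $U$. There are at most $2L^2|R|$ other terms, each at most 4. Hence (3.7) gives $\lambda'(t)\le(\kappa-\gamma_1)Nt+24L^2Nt^2$, and so
$$\lambda(t)\le(\kappa-\gamma_1+16L^2t)Nt^2/2.$$

For $t\le t_0:=\gamma_1/(32L^2)$, this lowers $\kappa$ by at least $\gamma_1/2$. For $t\ge t_0$, (3.2) lowers it by at least $\frac14\tanh^2(t_0/8)$. Both gains exceed $(ge^{-L})^C$ for a suitable absolute $C$. For the lower tail, use $1-Y_v$. $\square$

We turn to the construction. We first write down a formal cumulant generating function with all the required properties. It uses negative weights, so it need not belong to a probability law. Its large multiples nearly do, and the remaining error can be repaired.

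The negative weights come from a signed three-colouring of $K_r$. Signed colourings of a similar kind were used by Ciardo and Živný [3] in the study of approximate graph colouring.

**Lemma 3.4.** *For $r\ge2$ there are real weights $w(\sigma)$ on the maps $\sigma:[r]\to[3]$ such that, for every $a\in[3]$ and nonempty $P\subseteq[r]$,*
$$\sum_{\sigma:\ \sigma|_P\equiv a}w(\sigma)=\begin{cases}1,&|P|=1,\\0,&|P|\ge2.\end{cases}$$

*Proof.* We seek a signed measure on the triples of nonnegative integers with $k_1+k_2+k_3=r$ such that each marginal has mass $r$ at 1, mass $3-r$ at 0, and no other mass. By linear duality, it exists provided that
$$\sum_a\bigl(rf_a(1)+(3-r)f_a(0)\bigr)=0\tag{3.8}$$
whenever $f_1(k_1)+f_2(k_2)+f_3(k_3)$ vanishes on all these triples.

Comparing $(k+1,0,r-k-1)$ with $(k,1,r-k-1)$, and permuting coordinates, shows that such $f_a$ are affine with a common slope $s$. Then $\sum_af_a(0)+rs=0$. The left side of (3.8) is three times this quantity, so the measure exists.

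Spread the mass of each triple uniformly over the maps with those fibre sizes. The proportion of these maps with $\sigma|_P\equiv a$ is $\binom{k_a}{|P|}/\binom r{|P|}$, and the claim follows. $\square$

From now on, $\approx$ denotes a difference $O(e^{-cm})$ as $m\to\infty$, for some $c>0$, uniformly in the other variables. The next proof is a saddle point argument of the classical kind; cf. [4].

**Lemma 3.5.** *Let $K$ be analytic near $0\in\mathbb C^n$ and real on real vectors. Suppose that $K(0)=0$, $\nabla K(0)=0$ and $K''(0)$ is positive definite. Then there are probability laws on $\mathbb Z^n$ whose characteristic functions satisfy:*

(i) *$\varphi_m(\theta)\approx e^{mK(i\theta)}$ in some fixed neighbourhood of 0;*

(ii) *$\varphi_m(\theta)\approx0$ on $[-\pi,\pi]^n$ outside any fixed neighbourhood of 0.*

*Proof.* Choose small $\rho,b>0$ such that $\operatorname{Re}\theta^TK''(z)\theta\ge2b|\theta|^2$ for real $\theta$ whenever $\operatorname{Re}z,\operatorname{Im}z\in[-\rho,\rho]^n$. For $s,\theta$ in this cube, Taylor's formula gives
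$$\operatorname{Re}K(s+i\theta)\le K(s)-b|\theta|^2.\tag{3.9}$$
Let $\eta$ be an even smooth function with values in $[0,1]$, supported in $(-\rho,\rho)^n$ and equal to 1 on $\Omega:=[-\rho/2,\rho/2]^n$. Define
$$a(x):=(2\pi)^{-n}\int\eta(\theta)e^{mK(i\theta)-i\langle\theta,x\rangle}\,d\theta,\qquad x\in\mathbb Z^n.$$
This is a real signed measure of total mass 1, whose Fourier transform on $[-\pi,\pi]^n$ is $\eta(\theta)e^{mK(i\theta)}$. It suffices to show that its negative part has exponentially small mass, since we can then normalize its positive part.

Fix $\tau\in(0,\rho)$ with $K(s)\le b\rho^2/8$ for $|s|\le\tau$. Given $x$, let $F(z):=e^{mK(z)-\langle z,x\rangle}$, and let $s$ minimize $F$ over the real ball $|s|\le\tau$. Since $F(s)\le1$ and $K(s)\ge0$, we have $\langle s,x\rangle\ge0$. Thus (3.9) gives
$$|F(us+i\theta)|\le e^{-mb\rho^2/8},\qquad0\le u\le1,\quad\theta\in\partial\Omega.$$
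By analyticity and the divergence theorem, the derivative of $\int_\Omega F(us+i\theta)\,d\theta$ with respect to $u$ is a boundary integral of this order. Hence, uniformly in $x$,
$$(2\pi)^na(x)\approx\int_\Omega F(i\theta)\,d\theta\approx\int_\Omega F(s+i\theta)\,d\theta.$$

If $|s|=\tau$, strong convexity gives $F(s)\le e^{-mb\tau^2}$, and the last integral is exponentially small by (3.9). If $|s|<\tau$, then $m\nabla K(s)=x$. Rescaling $\theta$ by $\sqrt m$ and using (3.9) for domination, we get
$$\frac{m^{n/2}}{F(s)}\int_\Omega F(s+i\theta)\,d\theta=\frac{(2\pi)^{n/2}}{\sqrt{\det K''(s)}}+o(1),$$
uniformly in $s$. So the integral has positive real part for large $m$. In both cases $a(x)\ge-e^{-cm}$ for large $m$, with $c>0$ independent of $x$.

Finally, $n+1$ integrations by parts give $|a(x)|=O(m^{n+1}|x|^{-n-1})$. The negative mass is therefore $O(R^ne^{-cm}+m^{n+1}/R)$ for every $R\ge1$. Take $R=e^{cm/(n+1)}$. $\square$

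*Proof of Theorem 2.4.* All constants may depend on $r$.

**Step 1: a base graph.** Alon [1] constructed triangle-free $d$-regular graphs, with $d$ arbitrarily large, in which every eigenvalue but the largest is $O(\sqrt d)$. Fix such a connected graph $G$ whose least eigenvalue $-\nu$ satisfies
$$(r-1)(\nu+1)<d+2.$$
Let $H$ be the Cartesian product of $G$ and $K_3$. It is connected and $(d+2)$-regular, with clique number 3 and least eigenvalue $-\nu-1$. Its vertices are partitioned into triangles, the copies of $K_3$.

Let $\Gamma_0$ have vertex set $V_0:=[r]\times V(H)$, with $(j,x)$ adjacent to $(k,y)$ when $j\ne k$ and $xy\in E(H)$. Put $n_0:=|V_0|$. The *classes* $\{j\}\times V(H)$ are independent, and $\omega(\Gamma_0)=3$.

Let $M$ be the identity matrix plus $(d+2)^{-1}$ times the adjacency matrix of $\Gamma_0$. This is the matrix behind Hoffman's eigenvalue bound for the chromatic number; cf. [10]. Its eigenvalues are
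$$1+\frac{(r-1)\mu}{d+2}\quad\text{and}\quad1-\frac\mu{d+2},$$
where $\mu$ runs over the eigenvalues of $H$. So $M$ is positive semidefinite. Its kernel $\mathcal Z$ consists of the vectors that take a constant value $z_j$ on class $j$, with $\sum_jz_j=0$.

**Step 2: a formal cumulant generating function.** Let $f(s):=\ln\cosh(s/2)-s^2/8=O(s^4)$. Identify each triangle $T$ of the partition of $H$ with $[3]$, and use the weights of Lemma 3.4 to define, near $0\in\mathbb C^{V_0}$,
$$K(\mathbf t):=\tfrac18\mathbf t^TM\mathbf t+\sum_T\ \sum_{\sigma:[r]\to T}w(\sigma)\,f\Bigl(\sum_{j=1}^rt_{(j,\sigma(j))}\Bigr).$$
This function has three properties.

- (a) It is invariant under translations in $\mathcal Z+i\mathcal Z$, and $K''(0)=M/4$.
- (b) On each coordinate axis it equals $\ln\cosh(s/2)$.
- (c) $K(\mathbf t+\mathbf t')=K(\mathbf t)+K(\mathbf t')$ if the supports of $\mathbf t,\mathbf t'$ are disjoint and joined by no edge.

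Property (a) is immediate, and (b) is the case $|P|=1$ of Lemma 3.4. For (c), we check that every monomial of $K$ has connected support. This is clear for the quadratic part. A monomial coming from $T$ has support $\{(j,x_j):j\in P\}$ with $x_j\in T$. If the $x_j$ are not all equal, this set induces a connected complete multipartite graph. If they are all equal and $|P|\ge2$, the coefficient vanishes by Lemma 3.4.

**Step 3: an approximate law.** Delete one vertex from each of the classes $2,\dots,r$, leaving $V'$. Then $\mathbb R^{V_0}=\mathbb R^{V'}\oplus\mathcal Z$. Let $p$ be the projection onto the first summand.

By (a), Lemma 3.5 applies to the restriction of $K$ to $\mathbb C^{V'}$. It gives a random vector in $\mathbb Z^{V'}$, which extends uniquely to a vector $\xi\in\mathbb Z^{V_0}$ whose $r$ class sums are equal. The characteristic function of $\xi$ is $\Phi(\theta)=\varphi_m(p\theta)$.

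Suppose that $S\subseteq V_0$ contains at most one entire class, and that $\theta\in[-\pi,\pi]^{V_0}$ is supported on $S$. If $p\theta\equiv0\pmod{2\pi}$, then $\theta\equiv z$ for some $z\in\mathcal Z$. At least $r-1$ of the $z_j$ vanish modulo $2\pi$. Hence all do, and $\theta=0$. Compactness and Lemma 3.5 now give, for a small fixed $\rho'>0$ and all such $\theta$,
$$\Phi(\theta)\approx e^{mK(i\theta)}\,\mathbf 1\{\|\theta\|_\infty<\rho'\}.\tag{3.10}$$

Let $A,A'$ be nonempty, disjoint and joined by no edge. Any two classes induce a connected graph, since $H$ is connected and not bipartite. Moreover, every vertex has a neighbour in their union. Hence $A\cup A'$ contains at most one entire class. By (3.10) and (c),
$$\Phi(\theta+\theta')\approx\Phi(\theta)\Phi(\theta')\tag{3.11}$$
for $\theta,\theta'$ supported on $A,A'$, respectively.

By (3.10), (b) and Fourier inversion, each $\xi_v+m/2$ is exponentially close in total variation to $\mathrm{Bi}(m,1/2)$.

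**Step 4: exact independence.** We add noise and correct the Fourier coefficients, much as is done for $k$-wise independence in [2].

Reduce each $\xi_v+m/2$ modulo $m+1$, with representatives in $\{0,\dots,m\}$. Then replace each coordinate independently, with probability $\varepsilon$, by a uniform residue. Call the resulting law $P_1$. Every point has $P_1$-mass at least $(\varepsilon/(m+1))^{n_0}$. The noise multiplies the Fourier coefficient at $\theta$ by $(1-\varepsilon)^{|\operatorname{supp}\theta|}$. So (3.11) holds for $\widehat P_1$ with error $O(e^{-c_1m})$, uniformly in $\varepsilon$, for some $c_1>0$.

Define a real signed measure $P_2$ of total mass 1 by
$$\widehat P_2(\theta):=\prod_A\widehat P_1(\theta\mathbf 1_A),$$
where $A$ runs over the components of the subgraph of $\Gamma_0$ induced by $\operatorname{supp}\theta$. The Fourier coefficients of $P_1$ and $P_2$ differ by $O(e^{-c_1m})$, and hence so do their point masses.

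Take $\varepsilon:=e^{-c_1m/(2n_0)}$. For large $m$, the measure $P_2$ is then nonnegative. By its definition, it has $\Gamma_0$ as a strong dependency graph. There are only $(m+1)^{n_0}$ points, so $P_2$ is exponentially close in total variation to the law of $(\xi_v+m/2)_v$.

Using (P1) and maximal couplings, change each coordinate with exponentially small probability so that it has exactly the law $\mathrm{Bi}(m,1/2)$. We obtain variables $Z_v\sim\mathrm{Bi}(m,1/2)$ with strong dependency graph $\Gamma_0$, whose class sums agree except with exponentially small probability.

**Step 5: coins.** Form $\Gamma$ by replacing each vertex of $\Gamma_0$ by an independent block of $m$ vertices, and each edge by a complete bipartite graph. In block $v$, place $Z_v$ ones uniformly at random, using separate randomness for different blocks. Each block then consists of independent fair coins, and (2.2) holds.

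Let $A,A'$ be disjoint subsets of $V(\Gamma)$ joined by no edge. Consider the subgraph of $\Gamma_0$ induced by the blocks meeting $A\cup A'$. Its components carry mutually independent families. A component that meets both $A$ and $A'$ is a single block, whose coins are independent. Thus $\Gamma$ is a strong dependency graph.

Clearly $\omega(\Gamma)=3$ and $\chi^*(\Gamma)=\chi^*(\Gamma_0)\le r$. By (2.2), $X$ equals $r$ times a $\mathrm{Bi}(N/r,1/2)$ variable outside an event of probability at most $e^{-cN}$. Hence
$$4\operatorname{Var}X/N\ge r-Ne^{-cN}.\tag{3.12}$$
By (3.1), the left side is at most $\chi^*(\Gamma_0)$. Letting $m\to\infty$ gives $\chi^*(\Gamma_0)=r$. $\square$

*Proof of Corollary 2.5.* The lower bound is Theorem 2.3 with $g=1/2$. For the upper bound, use Theorem 2.4 with the largest even $m$ such that $N=n_0m\le\ell$. Disjoint unions of copies of $\Gamma$ have $L\le\ell$. Lemma 3.1(ii) and (3.12) give $\delta(r,\ell)\le Ne^{-cN}$. $\square$

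## 4. Examples

The statements below concern all families with the given dependency graph, including those that are not built from independent variables.

**Example 4.1 (The graph of a U-statistic).** In [8, Example 4.1], the vertices are the $d$-subsets of $[n]$, adjacent when they intersect. The graph is vertex-transitive, so $\chi^*=N/\alpha=\binom nd/\lfloor n/d\rfloor$. For $n\ge2d$, the Erdős–Ko–Rado theorem gives $\omega=\binom{n-1}{d-1}$. In this range, $h=\chi^*$ if and only if $d$ divides $n$.

**Example 4.2 (The graph of a triangle count).** In [8, Example 4.3], triples are adjacent when they share a pair. For $n\ge6$ we have $\omega=n-2$ and $\chi^*=\binom n3/\alpha$. These agree exactly when a Steiner triple system of order $n$ exists. Thus $h=\chi^*$ if and only if $n\equiv1,3\pmod6$.

**Example 4.3 (A pattern with gaps).** A pattern read at positions $i,i+1,i+4$ leads to the graph on $[N]$ in which differences $1,3,4$ are edges. Let $N\ge7$. Seven consecutive integers contain no independent triple, while the residues $0,2$ modulo 7 form an independent set. Hence $\chi^*=7/2$, whereas $\omega=3$ and $L\le17$. For summands in $[0,1]$, Theorem 2.3 replaces $7/2$ by a smaller constant that does not depend on $N$.

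## 5. Further remarks

**Remark 5.1.** The clique number 3 in Theorem 2.4 cannot be reduced to 2. Suppose that fair signs have a triangle-free dependency graph, with disjoint independent sets $V_1,V_2,V_3$ of size $n$. Let $S_j$ be the sum over $V_j$, and let $\varepsilon$ be the probability that these sums are not all equal. We show that $\varepsilon\ge c/n^3$ for an absolute $c>0$.

For $(u,v,w)\in V_1\times V_2\times V_3$, put
$$\Psi(u,v,w):=\mathbb E(Y_uY_vY_wS_1)-\mathbb E(Y_uY_v+Y_vY_w+Y_wY_u).$$
In the expectation of a product of signs and $k$ of the sums, replacing one $S_i$ by another costs $O(\varepsilon n^k)$. Since $\mathbb ES_1^4=3n^2-2n$,
$$\sum_{u,v,w}\Psi(u,v,w)=-2n+O(\varepsilon n^4).\tag{5.1}$$

If $w$ is adjacent to neither $u$ nor $v$, replacing $S_1$ by $S_3$ gives $\Psi(u,v,w)=O(\varepsilon n)$. If $u$ and $v$ are non-adjacent, then
$$\mathbb E(Y_uY_vS_1^2)=2\,\mathbb E(Y_vS_1)=2+O(\varepsilon n),$$
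and hence $\sum_w\Psi(u,v,w)=O(\varepsilon n^2)$. Both estimates also hold with the classes permuted.

Every triple has either exactly one non-edge or an isolated vertex. Summing over all non-edges therefore shows that the left side of (5.1) is $O(\varepsilon n^4)$. The claim follows.

**Remark 5.2.** Even for triangle-free graphs, there is no gain depending only on $\chi^*$. Let $r\ge3$, and carry out Step 1 with $G$ and $d$ in place of $H$ and $d+2$, taking $d$ large. A centred Gaussian vector with covariance $M$ has the resulting triangle-free graph as a strong dependency graph, and its class sums are equal.

Transform each coordinate monotonically into $Z_v\sim\mathrm{Bi}(m,1/2)$ and apply Step 5. The variables $(2Z_v-m)/\sqrt m$ converge in $L^2$ to the Gaussian coordinates. Thus $\operatorname{Var}X=(r-o(1))N/4$, so $h(\Gamma)\to r=\chi^*(\Gamma)$.

**Remark 5.3.** Two questions remain open. Corollary 2.5 determines the order of the exponent in terms of $L$. In terms of the maximum degree alone, our results place the corresponding gain only between $e^{-C\Delta^2}$ and $e^{-c_r\Delta}$. Also, Theorem 2.3 assumes a common range. For arbitrary ranges, Theorem 2.1 gives a positive gain for each graph with $\chi^*>\omega$, but we have not bounded it in terms of $L$ and $g$.
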